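# On Sparsifiers for Choice Modeling and Matrix Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Luce choice model on $m$ items is a matrix balancing problem with one row for each observed choice set. We determine, up to logarithmic factors, how many of these rows are needed. Every instance has a reweighted subset of $\tilde O(m^2/\varepsilon^2)$ rows with exactly the same column marginals and solution, which preserves the log-likelihood ratio of *every* score vector within a factor $1\pm\varepsilon$. Equivalently, it preserves the optimality gap of Sinkhorn's potential everywhere. More precisely, the worst-case number of rows is
$$\tilde\Theta\big(m\cdot\min\{e^B,\ k\kappa,\ \sqrt{\kappa m},\ m\}/\varepsilon^2\big)$$
for $k\ge3$ and small $\varepsilon\ge m^{-1/2}$. Here $k$ bounds the size of a choice set, $\kappa$ bounds the ratio of fitted scores within a set, and $B\le\infty$ is the distance from the solution up to which the guarantee is required. In particular, for comparable scores and arbitrary choice sets, the global answer is $m^{3/2}$. The lower bounds apply to any encoding of the data. For bounded $B$, a nearly linear number of non-zero matrix entries suffices.

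## 1. Introduction

Choice data record which item was selected from which menu. In the model of Luce (1959), each of $m$ items has a score $s_j>0$, and item $j$ is selected from a set $S$ with probability
$$\Pr(j,S)=\frac{s_j}{\sum_{l\in S}s_l}.$$
The model covers Bradley–Terry comparisons and Plackett–Luce rankings. Tests, confidence regions, and constrained or penalized fits all depend on its likelihood away from the maximum.

Matrix balancing asks for positive diagonal matrices $D^1,D^0$ such that $D^1AD^0$ has row sums $p$ and column sums $q$. The algorithm of Sinkhorn (1964) solves it by normalizing rows and columns in turn. Qu, Galichon, Gao and Ugander (2023) showed that maximum likelihood estimation of a Luce model is such a problem. The rows of $A$ are the choice sets, $p$ counts how often each was offered, and $q$ counts how often each item was chosen. They also identified the Hessian of Sinkhorn's potential as a graph Laplacian, whose spectrum governs convergence.

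Their reduction compresses the outcomes to $m$ numbers. It still keeps a row for every distinct choice set, and they note that $A$ can outgrow the memory of a machine. Laplacians, on the other hand, can always be replaced by sparse ones (Spielman and Teng 2011, Batson et al. 2012).

This raises three questions. First, can the whole nonlinear potential be sparsified, or only its Hessian? Second, can this be done without changing the sufficient statistics or the solution? Third, how does the answer depend on the choice sets and the scores? The difficulty is that the contribution of a row is quadratic near the solution, exponential farther out, and eventually linear. It is also far from symmetric.

Our first contribution, in Section 4, is a sparsification theorem for every non-negative matrix with finite scalings (Theorem 1). It keeps $q$ and the column scaling exactly and preserves the optimality gap multiplicatively. It therefore also preserves likelihood ratio statistics, the spectral gap that sets Sinkhorn's asymptotic rate, and, up to a small dilation, the cost of rebalancing to other marginals (Corollary 1). On bounded regions the retained rows can be made short as well (Theorem 2).

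Our second contribution, in Section 5, is a matching lower bound in each regime (Theorem 3). Large choice sets make data harder to compress even when all scores are equal, but the effect stops growing at sets of size $\sqrt m$.

## 2. Related Work

### 2.1 Choice Modeling

**Coresets.** Logistic regression has no small coresets in general, and the bounds of Munteanu et al. (2018) depend on a measure of non-separability. Such coresets approximate the negative log-likelihood itself, which is typically proportional to the sample size. We approximate its *excess* over the minimum, a stronger requirement.

**Smaller models.** Chierichetti et al. (2021) compress random utility models with additive error in the choice probabilities. McFadden (1978) showed that sampling alternatives from large choice sets retains consistency. Theorem 2 uses a deterministic form of that idea.

### 2.2 Matrix Balancing

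Qu et al. (2023) and He (2026) bound the number of Sinkhorn iterations in spectral terms. Our subject is the size of the matrix on which these iterations run. Li et al. (2023) sample kernel entries to estimate a transport cost for given marginals, and Yin et al. (2026) use entropic transport to select representative points. Neither seeks a relative approximation of the whole potential.

### 2.3 Sparsification

**Closest results.** The theorem of de Carli Silva et al. (2016) preserves the Hessian at one point with $O(m/\varepsilon^2)$ rows. Jambulapati et al. (2023, 2024) sparsify sums of norms and sums of approximately symmetric losses of linear forms. At infinity, our potential becomes the cut function of a directed hypergraph. Such functions are treated by Oko et al. (2023) and Kenneth and Krauthgamer (2024), and for balanced directed graphs by Cen et al. (2021). Table 1 gives a comparison.

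**Borrowed ideas.**

- Our chaining argument and Lemma 3 follow Bourgain et al. (1989) and Jambulapati et al. (2024).
- Reserving dominant rows before halving follows Oko et al. (2023).
- The random walk is that of Lovett and Meka (2015). Partial colorings were used for sparsification by Reis and Rothvoss (2020), and with linear constraints by Lau et al. (2025).
- Bounding covering numbers by the mistakes of a learner follows Zhang (2002). Our learner is a form of the iterative scaling of Darroch and Ratcliff (1972).
- The lower bound builds on the cut constructions of Andoni et al. (2016) and Cheng et al. (2024).

The main new step is Lemma 5, which measures each row from a randomly chosen item in it. This gives the terms $\sqrt{\kappa m}$ and $m$.

## 3. Preliminaries on Choice Modeling and Matrix Balancing

### 3.1 The Likelihood and the Potential

Let $A\in\mathbb R_+^{n\times m}$ with $m\ge2$. Let $p$ be a vector of positive integers with sum $N$, and let $q>0$ have the same sum. Write $S_i$ for the support of row $i$.

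**Assumption 1 (Existence and Uniqueness).** The bipartite graph of $A$ is connected, and some positive scaling $\hat A=D^1AD^0$ has marginals $p,q$.

For choice data, $A$ is binary and $N$ is the number of observations. Assumption 1 then says that the directed comparison graph is strongly connected (Qu et al. 2023).

Minimizing Sinkhorn's potential over the row scaling leaves, up to a constant,
$$G(s)=\sum_ip_i\log(As)_i-\sum_jq_j\log s_j .$$
For choice data this is the negative log-likelihood. It is minimized by the diagonal $s^*$ of $D^0$.

Let $P_{ij}=\hat A_{ij}/p_i$ be the fitted choice probabilities, so that $\sum_ip_iP_i=q$. Write $P_i(v)=\sum_jP_{ij}v_j$, and apply scalar functions to vectors entrywise. The optimality gap at $s=s^*e^x$ is
$$F(x):=G(s^*e^x)-G(s^*)=\sum_ip_if_i(x),\qquad f_i(x):=\log P_i(e^x)-P_i(x)\ge0. \tag{1}$$

### 3.2 Sparsifiers

Define $\operatorname{osc}_i(x)=\max_{j,l\in S_i}(x_j-x_l)$ and the seminorm $\|x\|=\max_i\operatorname{osc}_i(x)$. Throughout, $0<\varepsilon\le1/2$ and $1\le B\le\infty$.

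**Definition 1 (Sparsifier).** A vector $\tilde p\in\mathbb R^n_+$ is an *$(\varepsilon,B)$-sparsifier* if $\sum_i\tilde p_iP_i=q$ and $\tilde F=\sum_i\tilde p_if_i$ satisfies
$$|\tilde F(x)-F(x)|\le\varepsilon F(x)\qquad\text{whenever }\|x\|\le B. \tag{2}$$
Its *size* is the number of its non-zero entries.

The first condition makes $\tilde F$ the optimality gap of the smaller balancing problem $(A,\tilde p,q)$.

Let $k\ge\max_i|S_i|$, and let $\kappa\ge P_{ij}/P_{il}$ for all $i$ and all $j,l\in S_i$. Set
$$\mu=\min\{e^B,\ k\kappa,\ \sqrt{\kappa m},\ m\}.$$
Let $\alpha$ be the smallest positive $P_{ij}$, and put
$$M=Nm\varepsilon^{-1}\log(e/\alpha),\qquad\Lambda=\log M.$$
The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\Lambda$.

For choice data, $\Lambda=O(\log(N/\varepsilon))$. Indeed, $m\le N$ and $G(s^*)\le G(\mathbf 1)\le N\log m$. Hence $s_l^*/s_j^*\le m^N$ whenever $j$ was chosen over $l$, and strong connectivity gives $\alpha\ge m^{-Nm-1}$.

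## 4. Sparsifying Choice Data and Matrix Balancing Problems

All proofs appear in Appendix A.

### 4.1 Few Choice Sets Suffice

**Theorem 1 (Sparsification).** *Under Assumption 1, there is an $(\varepsilon,B)$-sparsifier of size at most $Cm\mu\,\varepsilon^{-2}\Lambda^C$.*

Thus $\tilde O(m^2/\varepsilon^2)$ rows always suffice globally. For bounded $B$, nearly linear size always suffices. Neither bound depends on algebraic connectivity.

To state some consequences, let $\lambda_\infty$ be the square of the second singular value of $\operatorname{diag}(p)^{-1/2}\hat A\operatorname{diag}(q)^{-1/2}$. Qu et al. (2023) identify it as the asymptotic rate of Sinkhorn's algorithm. Also define the cost of rebalancing to the marginal $q+\delta$,
$$\mathcal K(\delta)=\min\{D_{\rm KL}(Z\|\hat A): Z\ge0,\ Z\mathbf 1=p,\ Z^T\mathbf 1=q+\delta\}\in[0,\infty].$$
Tildes mark the same quantities for the sparsifier.

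**Corollary 1 (Preserved Quantities).** *Let $\tilde p$ be an $(\varepsilon,B)$-sparsifier.*

*(a) The problem $(A,\tilde p,q)$ has column scaling $s^*$, and $|\tilde\lambda_\infty-\lambda_\infty|\le\varepsilon(1-\lambda_\infty)$.*

*(b) For every $\Theta\subseteq\{\|x\|\le B\}$ and every penalty $r\ge0$, the value $\inf_\Theta(\tilde F+r)$ is within a factor $1\pm\varepsilon$ of $\inf_\Theta(F+r)$.*

*(c) If $B=\infty$, then for every $\delta$,*
$$(1+\varepsilon)\,\mathcal K\Big(\frac\delta{1+\varepsilon}\Big)\le\tilde{\mathcal K}(\delta)\le(1-\varepsilon)\,\mathcal K\Big(\frac{\delta}{1-\varepsilon}\Big).$$

With $B=\infty$ and $r=0$, part (b) covers the likelihood ratio statistic of every submodel against the full model. The submodel may be selected after compression.

**Remark 1 (Compressing Before Observing).** Any positive $s^0$ solves the balancing problem for the marginal $q^0$ that it predicts, so Theorem 1 applies at $s^0$. For any observed $q$,
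$$G(s^0e^x)-G(s^0)=F^0(x)-\langle q-q^0,x\rangle,$$
where $F^0$ is the gap (1) at $s^0$. One sparsifier thus serves all outcomes, with error $\varepsilon F^0(x)$. For binary $A$ and $s^0=\mathbf 1$ we have $\kappa=1$, so its size is $\tilde O(m\min\{k,\sqrt m\}/\varepsilon^2)$.

**Remark 2 (Necessity of the Dilation).** Suppose $A$ is binary with distinct rows. The least feasible value of $\sum_{j\in T}q_j$ is $\sum_{S_i\subseteq T}p_i$, and these values determine $p$ by Möbius inversion. So no non-trivial reweighting preserves the feasible marginals exactly.

### 4.2 Few Non-zero Entries Suffice

A Sinkhorn iteration takes time proportional to the number of non-zero entries. On bounded regions we can control this number too.

**Theorem 2 (Sparse Matrices).** *Suppose Assumption 1 holds and $B\le\log m$. There is a balancing problem $(A',p',q)$ with column scaling $s^*$ whose optimality gap satisfies (2), such that $A'$ has at most $Cme^{3B}\varepsilon^{-3}\Lambda^C$ non-zero entries. Each row of $A'$ is supported inside some $S_i$.*

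## 5. Optimality of the Bounds

**Theorem 3 (Lower Bound).** *Let $m\ge1/c$, $k\ge3$, $\kappa\ge1$, $1\le B\le\infty$ and $m^{-1/2}\le\varepsilon\le c$. There is a family of choice datasets with these parameters, satisfying Assumption 1 and $N\le m^4$, for which the following hold.*

*(a) Any encoding that determines $F$ within a factor $1\pm\varepsilon$ on $\{\|x\|\le B\}$ uses at least $cm\mu/(\varepsilon^2\log m)$ bits on some member.*

*(b) Some member has no $(\varepsilon,B)$-sparsifier of size less than $cm\mu/(\varepsilon^2\log^2m)$.*

**Table 1.** Sparsifier sizes, omitting $\varepsilon^{-2}$ and logarithmic factors.

| | Object preserved | Size |
|---|---|---|
| de Carli Silva et al. (2016) | Hessian at one point | $m$ |
| Cen et al. (2021) | cuts of a $\beta$-balanced digraph | $\beta m$ |
| Oko et al. (2023) | energy of a directed hypergraph | $m^2$ |
| Kenneth and Krauthgamer (2024) | cuts of a submodular hypergraph | $m^3$ |
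| This work | $F$ for $\lVert x\rVert\le B$ | $m\min\{e^B,m\}$, tight |
| This work | $F$ everywhere, bounded $\kappa$ | $m\min\{k,\sqrt m\}$, tight |
| This work | $F$ everywhere, any instance | $m^2$, tight |

**Remark 3 (The Exponent $3/2$).** Take equal scores and a choice set made of a group of $g$ items and one outsider. Raising the outsider far above the group costs $g$ times as much as lowering it. The set acts like a directed edge, and up to about $g$ such edges per outsider must be kept. There is room for only $m/g$ disjoint groups. The two limits meet at $g=\sqrt m$.

## 6. Conclusion

The outcomes of a Luce dataset reduce to $m$ numbers, and its choice sets reduce to between $m$ and $m^2$ weighted sets, up to accuracy and logarithmic factors. We determined where in this range the worst case lies. The upper bounds hold for general matrix balancing.

Our bounds match only up to logarithmic factors, and Theorem 3 assumes $k\ge3$. The construction uses the solution, or a reference point as in Remark 1. We have not shown that it can be carried out in nearly linear time.

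## References

Andoni A, Chen J, Krauthgamer R, Qin B, Woodruff DP, Zhang Q (2016) On sketching quadratic forms. *ITCS*.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bourgain J, Lindenstrauss J, Milman V (1989) Approximation of zonoids by zonotopes. *Acta Math.* 162.

Cen R, Cheng Y, Panigrahi D, Sun K (2021) Sparsification of directed graphs via cut balance. *ICALP*.

Cheng Y, Li M, Lin H, Tai ZY, Woodruff DP, Zhang J (2024) Tight lower bounds for directed cut sparsification and distributed min-cut. *PODS*.

Chierichetti F, Kumar R, Tomkins A (2021) Light RUMs. *ICML*.

Darroch JN, Ratcliff D (1972) Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* 43.

de Carli Silva MK, Harvey NJA, Sato CM (2016) Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12.

He K (2026) Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

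Jambulapati A, Lee JR, Liu YP, Sidford A (2023) Sparsifying sums of norms. *FOCS*.

Jambulapati A, Lee JR, Liu YP, Sidford A (2024) Sparsifying generalized linear models. *STOC*.

Kenneth Y, Krauthgamer R (2024) Cut sparsification and succinct representation of submodular hypergraphs. *ICALP*.

Lau LC, Wang R, Zhou H (2025) Spectral sparsification by deterministic discrepancy walk. *SOSA*.

Li M, Yu J, Li T, Meng C (2023) Importance sparsification for Sinkhorn algorithm. *JMLR* 24.

Lovett S, Meka R (2015) Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.

Luce RD (1959) *Individual Choice Behavior* (Wiley).

Marcus AW, Spielman DA, Srivastava N (2018) Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47.

McFadden D (1978) Modelling the choice of residential location. *Spatial Interaction Theory and Planning Models*.

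Munteanu A, Schwiegelshohn C, Sohler C, Woodruff DP (2018) On coresets for logistic regression. *NeurIPS*.

Oko K, Sakaue S, Tanigawa S (2023) Nearly tight spectral sparsification of directed hypergraphs. *ICALP*.

Pajor A, Tomczak-Jaegermann N (1986) Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS* 97.

Qu Z, Galichon A, Gao W, Ugander J (2023) On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

Reis V, Rothvoss T (2020) Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Sinkhorn R (1964) A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

Spielman DA, Teng SH (2011) Spectral sparsification of graphs. *SIAM J. Comput.* 40.

Yin H, Liu C, Wang X (2026) EMS coreset: An efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101.

Zhang T (2002) Covering number bounds of certain regularized linear function classes. *JMLR* 2.

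## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Outline of Proof.** **I.** We prove inequalities for one row. **II.** We bound random signed sums of rows by chaining. **III.** We verify the chaining hypothesis for rows whose choice probabilities can grow by a factor of at most $\mu$. **IV.** We verify it for rows with entries at most $\mu/m$. **V.** We repeatedly halve the rows while keeping $q$ fixed.

Write $U\lesssim V$ for $U\le C\Lambda^CV$. Replace row $i$ by $p_i$ copies of weight one, and put $F_I=\sum_{i\in I}f_i$ for a set $I$ of copies. Let
$$R=\frac{N\log(e/\alpha)}{\alpha\varepsilon},\qquad t_0=\frac{\alpha^2\varepsilon^2}{N}.$$
Both $\log R$ and $\log(1/t_0)$ are $O(M)$.

Let $\psi(t)=e^t-1-t$ and $H(t)=\min\{t^2,|t|\}$. We use the elementary bounds
$$\psi\ge cH,\qquad H(t+t')\le C(H(t)+H(t')),$$
and, for $t\ge0$,
$$\psi(-t)\le H(t)\le C\log(1+\psi(t)).$$

**I. One row.** Drop the row index, and let $x^+=\max\{x,0\}$. Define
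$$\nu=P(\psi(\min\{x,0\})),\qquad a=P(\psi(x^+)),\qquad y=P(e^x),\qquad z=y-a.$$
Then $z=P(\phi(x))$, where $\phi(t)=e^t$ for $t\le0$ and $\phi(t)=1+t$ for $t\ge0$. Also
$$f=\nu+a-(y-1-\log y)=\nu+\log y-z+1. \tag{3}$$
Set $b=\nu+\log(1+a)$ and $E=b+\psi(-\log y)$. Unlike $f$, these quantities change when a constant is added to $x$.

**Lemma 1.** *For every $x$:*

*(a) $\sum_{j,l}P_jP_lH(x_j-x_l)\le Cf(x)$;*

*(b) $f\le Cb$ and $z\le2+Cb$;*

*(c) $\sum_uP_uE(x-x_u\mathbf 1)\le Cf(x)$.*

*Proof.* For (b), if $a\le1$ then $f\le\nu+a\le2b$. If $a>1$, then $y\le(1+a)e^z$ gives $f\le b+1\le3b$. By Jensen's inequality, $z\le2+P(H(x^+))\le2+C\log(1+a)$.

For (a) and (c), shift $x$ so that $P(e^x)=1$. Then $f=P(\psi(x))\ge cP(H(x))$, which gives (a).

Now average the three terms of $E(x-x_u\mathbf 1)$ over $u$. The term $\nu$ averages to at most $Cf$ by (a). The term $\psi(-\log y)$ equals $\psi(x_u)$ and averages to $f$.

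For the remaining term, put $r=|x_u|$. If $r\le1$ and $t\ge0$, then
$$\psi(t+r)=\psi(t)+\psi(r)+(e^t-1)(e^r-1)\le5\psi(t)+2r^2,$$
so $a(x-x_u\mathbf 1)\le5f+2r^2$. If $r>1$, then $a(x-x_u\mathbf 1)\le e^{-x_u}\le e^r$. In both cases $\log(1+a)\le5f+2H(x_u)$, which averages to at most $Cf$. $\square$

**II. Chaining.** Call a random vector $X$ with entries in $[-1,1]$ *admissible* if $\mathbb Ee^{\langle w,X\rangle}\le e^{C\Lambda\|w\|_2^2}$ for all $w$. Multiplying its entries by fixed numbers in $[0,1]$ preserves this property. The *entropy* of a partition is the logarithm of its number of cells.

**Lemma 2.** *Let $U$ be a set of rows, $\mathcal T\subseteq\mathbb R^m$, and $t,\sigma>0$. Suppose that on $\mathcal T$ we have $f_i\lesssim\sigma$ and $f_i\le CV_i$ for $i\in U$, where the functions $V_i$ satisfy $\sum_{i\in U}V_i\le t$. Suppose also that for every $\eta\in[\sigma/N^2,\sigma]$, there is a partition of $\mathcal T$ with entropy $\lesssim\sigma/\eta$ such that*
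$$|f_i(x)-f_i(x')|\lesssim\sqrt{\eta\,(V_i(x)+V_i(x'))}+\eta \tag{4}$$
*for all $i\in U$ and all $x,x'$ in a common cell. Then every admissible $X$ satisfies*
$$\sup_{x\in\mathcal T}\Big|\sum_{i\in U}X_if_i(x)\Big|\lesssim\sqrt{\sigma t}$$
*with probability at least $1-M^{-C}$, for any prescribed constant $C$.*

*Proof.* The term $+\eta$ in (4) can be dropped. If $V_i(x)+V_i(x')\ge\eta$, the first term absorbs it. Otherwise use $0\le f_i\le CV_i$. So the vectors $\mathbf f(x)=(f_i(x))_{i\in U}$ from one cell have Euclidean diameter $\lesssim\sqrt{\eta t}$. Also $\|\mathbf f(x)\|_2\lesssim\sqrt{\sigma t}$.

For $0\le l\le L=\lfloor\log_2N\rfloor$, take $\eta=4^{-l}\sigma$. Let $\mathbf f_l(x)$ be the value of $\mathbf f$ at a fixed representative of the cell of $x$, and set $\mathbf f_{-1}=0$.

The increments $\mathbf f_l-\mathbf f_{l-1}$ have norm $\lesssim2^{-l}\sqrt{\sigma t}$, and the logarithm of their number is $\lesssim4^l$. By the sub-Gaussian tail bound and a union bound, all their inner products with $X$ are $\lesssim\sqrt{\sigma t}$ in absolute value, with the stated probability. Sum over $l$. The remainder is at most $\sqrt N\|\mathbf f-\mathbf f_L\|_2\lesssim\sqrt{\sigma t}$. $\square$

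Call a set of rows $I$ *reducible* if the following holds. For each integer $1\le\gamma\le N$ there is $J\subseteq I$ with $|I\setminus J|\lesssim\gamma m\mu$ such that every admissible $X$ satisfies, with probability at least $1-1/M$,
$$\Big|\sum_{i\in J}X_if_i(x)\Big|\lesssim\frac{F_I(x)+t_0}{\sqrt\gamma}\qquad\text{for all }\|x\|\le\min\{B,R\}. \tag{5}$$

**III. Rows with bounded growth.**

**Lemma 3.** *A set $I$ is reducible if (i) $\mu=e^B$, or (ii) every positive $P_{ij}$ with $i\in I$ is at least $1/\mu$.*

*Proof.* Let $L_i=\operatorname{diag}(P_i)-P_iP_i^T$ and $L_K=\sum_{i\in K}L_i$. We first find $J\subseteq K\subseteq I$ with
$$\operatorname{tr}(L_K^+L_i)\le\frac1{\gamma\mu}\qquad(i\in J). \tag{6}$$
In case (i), take $K=I$ and let $J$ consist of the rows satisfying (6). The traces sum to at most $m$, so $|I\setminus J|\le\gamma m\mu$.

In case (ii), start with $K=I$ and write $Y=L_K+m^{-4}\mathrm{Id}$. While some $i\in K$ has $\operatorname{tr}(Y^{-1}L_i)>1/(2\gamma\mu)$, delete it. By concavity, each deletion lowers $\log\det Y$ by at least this trace. The total decrease is at most $m\log(1+Nm^4)$, so there are $\lesssim\gamma m\mu$ deletions.

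Let $J=K$ be the final set. The Laplacian $L_K$ has positive edge weights at least $m^{-2}$, hence non-zero eigenvalues at least $m^{-4}$. Thus $L_K^+\preceq2Y^{-1}$, and (6) follows.

In both cases define
$$\rho(v)=\max_{i\in J}\sqrt{\mu\,v^TL_iv},\qquad\mathcal T=\{x:\|x\|\le B,\ F_I(x)\le t\},\qquad\sigma=t/\gamma.$$
Let $x,x'\in\mathcal T$ and $v=x-x'$. For $i\in K$, we have $\operatorname{osc}_i(v)\le2\log m$ in case (i) and $\operatorname{osc}_i(v)\le2\rho(v)$ in case (ii). Since $r^2=\max\{1,|r|\}H(r)$, Lemma 1(a) and (6) give
$$\gamma\rho(v)^2\le v^TL_Kv\lesssim\max\{1,\rho(v)\}\,t. \tag{7}$$
In particular $H(\rho(v))\lesssim\sigma$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986) states that a Euclidean unit ball is covered by $\exp(C(\mathbb E\rho(\xi))^2/r^2)$ balls of radius $r$ in any seminorm $\rho$, where $\xi$ is a standard Gaussian for that Euclidean structure. Here $\xi\sim\mathcal N(0,L_K^+)$. By (6) and Gaussian concentration, $(\mathbb E\rho(\xi))^2\lesssim1/\gamma$.

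By (7), a subset of $\mathcal T$ of $\rho$-diameter at most $2r$ therefore splits into parts of diameter at most $r$, with entropy $\lesssim\sigma/H(r)$. Iterate this splitting and use $H(2r)\ge2H(r)$. We obtain a partition of $\mathcal T$ with entropy $\lesssim\sigma/\eta$ on whose cells $H(\rho(x-x'))\le\eta$.

It remains to bound the variation of $f_i$ for $i\in J$. At a point $w$ between $x$ and $x'$, the gradient of $f_i$ is $Q-P_i$, where $Q_j=P_{ij}e^{w_j}/P_i(e^w)$. In both cases $Q\le\mu P_i$. Moreover,
$$\sum_{j\in S_i}\frac{(Q_j-P_{ij})^2}{Q_j+P_{ij}}\le2\sum_j\big(\sqrt{Q_j}-\sqrt{P_{ij}}\big)^2\le2D_{\rm KL}(P_i\|Q)=2f_i(w).$$
Cauchy–Schwarz, applied to $v-P_i(v)\mathbf 1$, gives $|\langle Q-P_i,v\rangle|\le2\sqrt{f_i(w)}\,\rho(v)$. Hence
$$\big|\sqrt{f_i(x)}-\sqrt{f_i(x')}\big|\le\rho(v).$$
We also have $|f_i(x)-f_i(x')|\le\operatorname{osc}_i(v)\lesssim\max\{1,\rho(v)\}$.

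The first bound proves (4) with $V_i=f_i$ when $\eta\le1$, and the second proves it when $\eta>1$. Taking $x'=0$ shows that $f_i(x)\lesssim H(\rho(x))\lesssim\sigma$.

Finally, $F_I(x)\le NR$ when $\|x\|\le R$. Applying Lemma 2 at the $O(M)$ dyadic levels $t$ between $t_0$ and $2NR$ proves (5). $\square$

**IV. Rows with small entries.** The next lemma describes a vector by a short run of an iterative scaling procedure.

**Lemma 4.** *Let $\pi>0$ satisfy $\pi_j\ge P_{ij}$ for all $j$ and all rows $i\in U$. Let $\sigma\ge e^{-CM}$ and $\eta\in[\sigma/N^2,\sigma]$. Each of the sets*
$$\Big\{v\ge0:\sum_j\pi_jv_j\le C\sigma\Big\},\qquad\Big\{v\ge0:\sum_j\pi_jH(v_j-1)\le C\sigma\Big\}$$
*has a partition with entropy $\lesssim\sigma/\eta$, on whose cells each $\sqrt{P_i(v)}$, $i\in U$, varies by at most $\sqrt\eta$.*

*Proof.* Given $v$, maintain a positive vector $w$ and the potential
$$\Phi=\sum_j\pi_j\big(v_j\log(v_j/w_j)-v_j+w_j\big)\ge0.$$
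Start from $w_j=\sigma/(m\pi_j)$ for the first set, and from $w_j=1+\sigma/(m\pi_j)$ for the second.

For the first set, the $j$-th term is initially at most $\pi_jv_j\log(Cm)+\sigma/m$. For the second, the same bound holds when $v_j>2$, in which case $v_j\le2H(v_j-1)$. When $v_j\le2$, the term is at most $\pi_jH(v_j-1)+\sigma/m$. So initially $\Phi\lesssim\sigma$.

Suppose some row has $|\sqrt{P_i(v)}-\sqrt{P_i(w)}|>\sqrt\eta/2$, and take the first such row. Put $\delta=|P_i(v-w)|/P_i(v+w)$, so that $\delta^2P_i(v+w)\ge\eta/4$. Choose $\theta$ with the sign of $P_i(v-w)$ and with $|\theta|\in(\delta/4,\delta/2]$ a power of two. Update
$$w_j\leftarrow w_j\exp(\theta P_{ij}/\pi_j).$$
Since $P_{ij}/\pi_j\le1$, convexity bounds the change in $\Phi$ by
$$-\theta P_i(v)+(e^\theta-1)P_i(w)\le-\theta P_i(v-w)+\theta^2P_i(w)\le-\tfrac18\delta^2P_i(v+w)\le-\frac\eta{32}.$$
The procedure therefore stops after $\lesssim\sigma/\eta$ steps.

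If $\delta<1/2$, then $P_i(v+w)\le4P_i(v)\le C(1+\sigma)$. So always $\delta\ge e^{-CM}$, and the pair $(i,\theta)$ has $O(NM)$ possible values. Partition the vectors $v$ by their sequences of pairs. Vectors in one cell end with the same $w$, which proves the claim. $\square$

**Lemma 5.** *A set $I$ is reducible if $P_{ij}\le\mu/m$ for all $i\in I$ and all $j$.*

*Proof.* **Reserving rows.** For an item $u$ and an integer $l\ge0$, define the class
$$\mathcal C_{u,l}=\{i\in I:\ 2^{-l-1}<P_{iu}\le2^{-l},\ P_{iu}\ge1/(4m)\}.$$
There are $\lesssim m$ non-empty classes. Treat each separately. For $j=1,\dots,m$ in turn, *reserve* the $\gamma$ rows with largest $P_{ij}$ among those not yet reserved in this class, or all of them if fewer remain.

Fix a class whose set $U$ of unreserved rows is non-empty. Let $t\ge t_0/m$ and $\sigma=t/\gamma$. We verify the hypotheses of Lemma 2 for $V_i=E_i$ and
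$$\mathcal T=\Big\{x:\ x_u=0,\ \sum_{i\in\mathcal C_{u,l}}E_i(x)\le t\Big\}.$$

Put $\pi_j=\max_{i\in U}P_{ij}$, and ignore coordinates with $\pi_j=0$. Define
$$h_j(r)=\begin{cases}\pi_j\psi(r),&r\le0,\\ \log(1+\pi_j\psi(r)),&r\ge0.\end{cases}$$
Each of the $\gamma$ rows reserved for $j$ has $b_i(x)\ge h_j(x_j)$. Hence on $\mathcal T$,
$$\sum_jh_j(x_j)\le\sigma. \tag{8}$$
For $i\in U$ we have $b_i(x)\le\sum_jh_j(x_j)$, so $f_i\le C\sigma$ by Lemma 1(b).

Concavity of the logarithm gives $\pi_jH(\phi(r)-1)\le\pi_jH(r)\le Ch_j(r)$. By (8), Lemma 4 therefore applies to the vectors $\psi(\min\{x,0\})$ and $\phi(x)$. It gives a partition with entropy $\lesssim\sigma/\eta$ on whose cells $\sqrt{\nu_i}$ and $\sqrt{z_i}$ vary by at most $\sqrt\eta$.

We refine this partition to control $a_i$. Below we fix $i\in U$, use primes for values at a second point $x'$ of the same cell, and write $\bar E=E+E'$.

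**The case $\eta>1$.** Refine by the integers $\lfloor h_j(x_j^+)/\eta\rfloor$. By (8), they have at most $(m+1)^{\sigma/\eta}$ joint values.

Within a cell, $a\le e^\eta(a'+m)$ and $z\le2z'+2\eta$. Since $x'_u=0$, we also have $y'\ge1/(4m)$. Thus $y\le Cm^2e^\eta y'$, and by symmetry $|\log y-\log y'|\lesssim\eta$. Furthermore,
$$|\nu-\nu'|\le C\sqrt{\eta\bar E},\qquad|z-z'|\le C\sqrt{\eta(1+\bar E)}, \tag{9}$$
using Lemma 1(b). The second formula in (3) gives (4).

**The case $\eta\le1$.** Call $j$ *heavy* if $h_j(x_j^+)>1$. Refine by the set of heavy coordinates and their integers $\lfloor m\pi_j\psi(x_j)/\eta\rfloor$. A heavy coordinate exists only if $\sigma>1$, and then $\eta\ge N^{-2}$. Each heavy coordinate thus takes $O(h_j(x_j)+\Lambda)$ bits to record, for a total $\lesssim\sigma\le\sigma/\eta$.

The other coordinates satisfy $\pi_j\psi(x_j^+)\le2h_j(x_j^+)$. Refine once more by applying Lemma 4 to $\psi(x^+)$ with its heavy coordinates set to zero. Now $\sqrt a$, and hence $\sqrt y$, varies by at most $C\sqrt\eta$ on each cell.

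Suppose $y,y'\in[1/2,2]$. Then $a$, $a'$, $(y-1)^2$ and $(y'-1)^2$ are all at most $C\bar E$. Each of $\nu$, $a$ and $y-1-\log y$ therefore changes by at most $C\sqrt{\eta\bar E}$. The first formula in (3) gives (4).

Otherwise $\bar E\ge c$. Since $1/y\le2(1+E)$, and likewise for $y'$,
$$|\log y-\log y'|\le\frac{2|\sqrt y-\sqrt{y'}|}{\sqrt{\min\{y,y'\}}}\le C\sqrt{\eta\bar E}.$$
Together with (9) and the second formula in (3), this gives (4).

**Combining the classes.** Call an item $u$ *usable* for row $i$ if $i$ is an unreserved member of some $\mathcal C_{u,l}$. Let $J$ consist of the rows whose usable items have $P_i$-mass at least $1/2$.

Items with $P_{iu}<1/(4m)$ carry mass at most $1/4$. So a row outside $J$ has mass at least $1/4$ on items for which it is reserved. Each class reserves at most $\gamma m$ rows, and each reservation accounts for mass at most $\mu/m$. Therefore $|I\setminus J|\lesssim\gamma m\mu$.

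For $i\in J$, let $\omega_i$ be $P_i$ conditioned on the usable items, so that $\omega_{iu}\le2P_{iu}$. Since $f_i$ is invariant under shifts,
$$\sum_{i\in J}X_if_i(x)=\sum_{u,l}\ \sum_{i\in J\cap\mathcal C_{u,l}}X_i\,\omega_{iu}\,f_i(x-x_u\mathbf 1).$$
Only unreserved rows contribute to an inner sum. Apply Lemma 2 to each class, with the vector $(2^{l-1}\omega_{iu}X_i)_i$, at all dyadic levels between $t_0/m$ and $CmNR$. By Lemma 1(c), these $O(M)$ levels cover every $x$ with $\|x\|\le R$.

With probability at least $1-1/M$, we obtain
$$\Big|\sum_{i\in J}X_if_i(x)\Big|\lesssim\gamma^{-1/2}\sum_{u,l}2^{-l}\Big(\frac{t_0}m+\sum_{i\in\mathcal C_{u,l}}E_i(x-x_u\mathbf 1)\Big).$$
Within a class $2^{-l}\le2P_{iu}$, so Lemma 1(c) yields (5). $\square$

**V. Halving.** If $\mu$ equals $e^B$ or $k\kappa$, Lemma 3 applies to every set of rows. If $\mu=m$, Lemma 5 does. If $\mu=\sqrt{\kappa m}$, each row either has all positive entries at least $1/\mu$, or has all entries at most $\kappa/\mu=\mu/m$. So the rows split into at most two families, all of whose subsets are reducible.

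We next construct an admissible $X$ on a set $J$ with $\sum_{i\in J}X_iP_i=0$. Start at zero and run standard Brownian motion in the subspace defined by these equations. When a coordinate reaches $\pm1$, freeze it and continue in the subspace where it no longer moves. Stop when at most $2m$ coordinates are unfrozen, or at time $T=16(1+\log_2N)$.

The quadratic variation of $\langle w,X\rangle$ is at most $T\|w\|_2^2$, so $X$ is admissible. Divide the run into phases, each ending when the number of unfrozen coordinates has halved. In a phase that starts with $n'$ of them, the subspace has dimension at least $n'/4$. Their sum of squares thus has drift at least $n'/4$ and never exceeds $n'$. So a phase lasts at most $4$ in expectation. By Markov's inequality, at most $2m$ coordinates end unfrozen with probability at least $3/4$.

Now process each family in rounds. At the start of a round, the active rows $I$ share a weight $w$, initially one.

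1. Choose $J$ as in (5), and set aside $I\setminus J$ with weight $w$.
2. Choose an outcome of $X$ that satisfies (5) and has at most $2m$ unfrozen coordinates. Replace $X$ by $-X$ if needed, so that at most half its entries equal $+1$.
3. Give row $i\in J$ weight $w(1+X_i)$, and set aside the unfrozen rows. Those with $X_i=1$ stay active, and those with $X_i=-1$ disappear.

Every round preserves the column marginals. There are $O(\Lambda)$ rounds, $w\le N$ in each, and $\lesssim\gamma m\mu$ rows are set aside in total.

Suppose $\varepsilon\le\|x\|\le\min\{B,R\}$. Lemma 1(a) gives $Nt_0\le CF(x)$. As long as the current weighted sum is at most $2F(x)$, (5) shows that a round changes it by $\lesssim\gamma^{-1/2}F(x)$. With $\gamma=\lceil C\Lambda^C\varepsilon^{-2}\rceil$, induction over the rounds proves (2) for all such $x$. If this $\gamma$ exceeds $N$, then $\tilde p=p$ is already small enough.

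Two ranges remain. For $\|x\|\le\varepsilon$, Taylor's formula puts $f_i(x)$ within a factor $e^{\pm\varepsilon}$ of $x^TL_ix/2$. By homogeneity, the guarantee at $\|x\|=\varepsilon$ extends inward with error $C\varepsilon$.

For large $x$, let $f_i^\infty(x)=\max_{j\in S_i}x_j-P_i(x)$. This function is homogeneous of degree one and satisfies
$$f_i^\infty(x)\ge\alpha\operatorname{osc}_i(x),\qquad0\le f_i^\infty-f_i\le\log(1/\alpha).$$
Both $p$ and $\tilde p$ sum to $N$. So for $\|x\|\ge R$, replacing each $f_i$ by $f_i^\infty$ changes $F$ and $\tilde F$ by at most $\varepsilon\sum_ip_if_i^\infty(x)$. If $B>R$, the guarantee at $\|x\|=R$ therefore extends outward with error $C\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

### A.2 Proof of Corollary 1

The matrix with rows $\tilde p_iP_i$ has marginals $\tilde p,q$ and column scaling $s^*$. Taking $x\to0$ in (2) shows that the Hessians at zero satisfy $(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$, where
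$$L=\operatorname{diag}(q)-\hat A^T\operatorname{diag}(p)^{-1}\hat A.$$
The number $1-\lambda_\infty$ is the second smallest eigenvalue of $\operatorname{diag}(q)^{-1/2}L\operatorname{diag}(q)^{-1/2}$. Since $q$ is unchanged, the Courant–Fischer theorem gives (a).

Part (b) is immediate from (2). For (c), the Gibbs variational principle applied to each row shows that $F$ and $\mathcal K$ are convex conjugates. Now conjugate the inequalities $(1-\varepsilon)F\le\tilde F\le(1+\varepsilon)F$. $\square$

### A.3 Proof of Theorem 2

Fix a row $P$ with largest entry at $j^*$, and let $K=2m^2$. We first write $P$ as the average of $K$ probability vectors $Q_1,\dots,Q_K$, each with at most two non-zero entries.

For each $j\ne j^*$ in the support, take $n_j=\lceil KP_j\rceil+1$ vectors with mass $KP_j/n_j$ at $j$ and the rest at $j^*$. Since $P_{j^*}\ge1/m$, this uses at most $K$ vectors. Make the others point masses at $j^*$. All positive entries are at least $\alpha/K$.

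For every $d\ge3$, there is a $d$-regular bipartite multigraph with $K$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$ (Marcus et al. 2018). Let $P'_l$ be the average of the vectors $Q$ over the neighbors of left vertex $l$. The $P'_l$ have at most $2d$ non-zero entries and average to $P$. For every $v$,
$$\frac1K\sum_l(P'_l(v)-P(v))^2\le\frac4d\operatorname{Var}_P(v).$$

Let $\|x\|\le B$, shifted so that $P(e^x)=1$. Then $|x_j|\le B$ on the support, and $y_l=P'_l(e^x)\ge e^{-B}$. Write $f'_l$ for the gap of row $P'_l$. Using $y-1-\log y\le(y-1)^2/y$,
$$0\le f(x)-\frac1K\sum_lf'_l(x)=\frac1K\sum_l(y_l-1-\log y_l)\le\frac{4e^B}dP\big((e^x-1)^2\big)\le\frac{Ce^{2B}}df(x).$$

Take $d=\lceil Ce^{2B}/\varepsilon\rceil$. Replace each row $i$ of $A$ by its $K$ rows $(P'_{lj}/s_j^*)_j$, each with multiplicity $p_i$. The new instance has column marginals $Kq$, column scaling $s^*$, and logarithmic parameter $O(\Lambda)$. It is connected, because its Hessian has the same kernel as the original one.

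Apply Theorem 1 with $\mu\le e^B$, divide the weights by $K$, and rescale $\varepsilon$. At most $Cme^B\varepsilon^{-2}\Lambda^C$ rows remain, each with at most $2d$ non-zero entries. $\square$

### A.4 Proof of Theorem 3

**Outline of Proof.** **I.** We store bipartite graphs in a dataset. **II.** Values of $F$ reveal their edge counts between any two vertex sets. **III.** These counts distinguish exponentially many datasets.

**I.** Set
$$g=\max\{1,\lfloor\mu/(3\kappa)\rfloor\},\qquad w=\lfloor\min\{\kappa,\mu\}\rfloor,\qquad\beta=gw,$$
$$\tau=\max\{1,\log\beta\},\qquad h=\lceil\mu/(4\tau)\rceil.$$
The definition of $\mu$ gives
$$g+2\le k,\qquad\mu/12\le\beta\le\mu,\qquad\tau\le\min\{B,\log m\},\qquad h\tau\le4\beta.$$
Also $hg\le m/2$. If $g=1$ this follows from $\mu\le m$, and otherwise $hg\le\mu^2/(3\kappa)\le m/3$.

Form disjoint groups $G_1,\dots,G_h$ of $g$ items, each item with score $w$. The other items are *outsiders* with score one. Let $d=\lfloor c_0/\varepsilon^2\rfloor$ for a small constant $c_0$, so that $1\le d\le m/8$. Place $\lfloor m/(4d)\rfloor$ disjoint copies of $K_{d,d}$ on the outsiders. They have $n_0\ge md/8$ edges in total.

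Let $\Gamma_1,\dots,\Gamma_h$ be arbitrary subsets of these edges. For each $u$, include the choice set $G_u\cup\{j\}$ for every outsider $j$, and $G_u\cup\{j,l\}$ for every edge $jl\in\Gamma_u$. From each set, let every item be chosen a number of times equal to its score.

The given scores then maximize the likelihood, and Assumption 1 holds. Score ratios are at most $\kappa$, and $N\le m^4$.

**II.** Let $T_u$ be the union of the groups other than $G_u$. For a set $Y$ of outsiders, define
$$D_u(Y)=F(\tau\mathbf 1_{T_u\cup Y})-F(\tau\mathbf 1_{T_u\cup G_u\cup Y}).$$
At these two arguments, a row whose group is raised has $f_i\le2\tau/\beta$. Any other row has $f_i\le\log(1+2e^\tau/(\beta+1))\le2$. Each group lies in at most $9n_0$ sets, of multiplicity at most $\beta+2$. Since $h\tau\le4\beta$, both values of $F$ are at most $C\beta n_0$.

Only sets containing $G_u$ contribute to $D_u$. Consider one with two outsiders, of which $l$ lie in $Y$. Up to an affine function of $l$, its gap is $\log(W+l(e^\tau-1))$. Here $W=\beta+2$ at the first argument and $W=\beta e^\tau+2$ at the second. The second differences in $l$ are $\log(1-r_0^2)$ and $\log(1-r_1^2)$, where
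$$r_0=\frac{e^\tau-1}{\beta+1+e^\tau}\ge\frac14,\qquad r_1=\frac{e^\tau-1}{(\beta+1)e^\tau+1}\le\frac34r_0.$$
Their difference $\Delta$ thus satisfies $|\Delta|\ge r_0^2-r_1^2\ge1/40$.

For sets $Y_1$ of left vertices and $Y_2$ of right vertices, let $\Gamma_u(Y_1,Y_2)$ count the edges of $\Gamma_u$ between them. Then
$$D_u(Y_1\cup Y_2)-D_u(Y_1)-D_u(Y_2)+D_u(\emptyset)=(\beta+2)\,\Delta\,\Gamma_u(Y_1,Y_2).$$
A $(1\pm\varepsilon)$ approximation of $F$ therefore determines every $\Gamma_u(Y_1,Y_2)$ within $C\varepsilon n_0$.

**III.** The Gilbert–Varshamov bound gives $2^{chn_0}$ tuples $(\Gamma_u)$ with pairwise Hamming distance at least $hn_0/4$. For any two of them, some pair $\Gamma_u,\Gamma'_u$ differs in at least $n_0/4$ edges.

Let $Z$ be the difference of the two biadjacency matrices, and let $d_j\le d$ count the non-zero entries in its row $j$. For independent random signs $\xi$, Khintchine's inequality gives
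$$\mathbb E\|Z\xi\|_1\ge\sum_j\sqrt{d_j/2}\ge\frac{n_0}{4\sqrt{2d}}.$$
Fix $\xi$ attaining at least this value. Split the columns by the sign of $\xi$ and the rows by the sign of $Z\xi$. One of the four blocks satisfies
$$|\Gamma_u(Y_1,Y_2)-\Gamma'_u(Y_1,Y_2)|\ge\frac{n_0}{16\sqrt{2d}}.$$
For small $c_0$ this exceeds $2C\varepsilon n_0$, so the two datasets need different encodings. Since $hn_0\ge cm\mu/(\varepsilon^2\log m)$, part (a) follows.

For (b), the rows of a sparsifier come from a fixed list of at most $m^3$ sets, and its weights are at most $N$. Round the weights to multiples of $\varepsilon/m^4$. This changes each value used in Step II by at most $\varepsilon$, so the datasets remain distinguishable. Each row now takes $O(\log m)$ bits to record, and the count above proves (b). $\square$
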